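# Multiway Preferences Beyond the Majority Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex optimization from $m$-way winner feedback when most answers may be wrong. The learner presents $m$ points and is shown the best one with probability at least $p$, and an arbitrary one otherwise. Existing comparison-based methods need $p>1/2$. We show that if the learner may output a short list, the threshold is $p>1/m$ and the optimal list size is $\lfloor 1/p\rfloor$. For well-conditioned smooth functions in high dimension, finding a list of $O(1/p)$ points that contains an $\epsilon$-optimal one takes $\Theta(d\log(1/\epsilon)/\mathsf C)$ queries, where $\mathsf C$ is the capacity of the $m$-ary symmetric channel. This holds even for adaptively chosen errors, and we also give an accelerated rate. Our main result removes smoothness. For every fixed $p>1/m$, if the answer probabilities depend only on the menu, any continuous convex function on a convex body can be minimized in this sense with $\mathrm{poly}(d,\log(1/\epsilon))$ queries. In particular, three-way queries solve in polynomially many rounds a problem that no number of pairwise queries can solve.

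## 1 Introduction

Preference feedback lets a system optimize an objective that it can never evaluate: it shows a few options, records which one is picked, and adjusts. Often the picks come from an anonymous crowd, in which the users who share any one objective are a minority.

**Optimization with Multiway Preferences.** Saha et al. (2023) introduced convex optimization with *battling* feedback, where a query consists of $m$ points and the answer is their argmin. They showed that such a query is worth about $\log m$ duels. In their noise model the answer is correct with probability $p=1-\nu$, and wrong answers are left unspecified. They handle $p>1/2$ by resampling, at a multiplicative cost of $(p-1/2)^{-2}$.

**Related Works and Limitations.** Comparison-based methods have since improved. Lobanov et al. (2024) accelerate the strongly convex case, and Richtárik and Mahran (2026) obtain near-optimal rates for smooth convex functions. The latter also allow noise, again by majority vote with $p>1/2$. The noise models of Jamieson et al. (2012), Saha et al. (2021) and Chen et al. (2026) likewise make the correct answer the more likely one.

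When most data are corrupt, the standard remedy is to output a list (Elias, 1957). Charikar et al. (2017) do this for convex losses given in full. Diakonikolas et al. (2024) do it for gradient queries whose corruption is independent of the query point. Neither form of access is available here. On finite item sets, Chierichetti et al. (2018) show that triples identify a uniform mixture of two logit models, while pairs do not.

**Motivation: Learning from a Minority.** We ask a question that, to our knowledge, has not been considered:

> Can a convex function be minimized when only a minority of the answers are about that function?

With pairs and $p=1/2$, the answers may be fair coin flips. With triples and $p=1/2$, some point is picked at most a third of the time, and it cannot be the best. However, the other two points may be indistinguishable. Simulating a comparison-based method along both possibilities doubles the work at every step.

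**Our contributions.** Let $L=\lfloor 1/p\rfloor$.

1. The problem is solvable exactly when $p>1/m$. A list of $L$ points is then sufficient, and it is necessary for success with high probability (Theorems 2, 4 and 5).
2. For smooth, strongly convex functions with condition number $\kappa$, the query complexity in high dimension is $O(\kappa d\log(1/\epsilon)/\mathsf C)$ (Theorem 2). For bounded $\kappa$, this is optimal in $d$, $\epsilon$, $m$ and $p$ simultaneously (Theorem 4). For $m\ge3$ it loses only a constant factor at $p=1/2$, where earlier bounds are infinite.
3. In high dimension, $\kappa$ can be replaced by $L\sqrt\kappa$, up to logarithmic factors (Theorem 3).
4. For arbitrary convex functions and answer probabilities that depend only on the menu, the query complexity is polynomial in $d$ and $\log(1/\epsilon)$, with exponent $O(L)$ (Theorem 5).

## 2 Preliminaries and Problem Statement

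**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The convex function $f:\mathcal D\to\mathbb R$, with $\mathcal D\subseteq\mathbb R^d$, has a minimizer $x^*$. Let $\mathrm{gap}(x)=f(x)-f(x^*)$, and $\mathrm{gap}(B)=\min_{x\in B}\mathrm{gap}(x)$ for a finite set $B$. Ties in $f$ are broken by a fixed Borel total order, so every finite set has a unique best point, called its *leader*.

### 2.1 Problem Setup

**Minority Feedback.** In round $t$ the learner queries a menu $S_t=(x_t^1,\dots,x_t^m)\in\mathcal D^m$ and receives $o_t\in[m]$ such that

$$\Pr\big[x_t^{o_t}\text{ is the leader of }S_t\ \big|\ S_t\text{ and the past}\big]\ge p. \tag{1}$$

The learner knows $p$. Shorter menus are padded by repeating a point. Subject to (1), the answers may be chosen adaptively.

We call the oracle *stationary* if the conditional law of $o_t$ is a fixed measurable function of $S_t$. For example, each query may go to a random user, where a $p$ fraction of users minimize $f$ and the others follow arbitrary fixed choice rules.

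**Objective.** Output a short list $B$ such that $\mathrm{gap}(B)\le\epsilon$ with probability at least $1-\delta$. In the example, a single run serves every group of size at least $p$ whose objective meets our assumptions.

For $p>1/m$, define

$$L=\lfloor 1/p\rfloor\le m-1,\qquad \gamma=(L+1)p-1>0,\qquad \mathsf C=p\log(pm)+(1-p)\log\frac{1-p}{1-1/m}.$$

The capacity $\mathsf C$ has order $p\log(pm)$ when $pm\ge2$, and order $(pm-1)^2/m$ when $1<pm\le2$. For $p\le1/m$, set $\mathsf C=0$.

### 2.2 Pruning a Finite Set

Let $q\le m$ be an integer with $\rho=qp-1\in(0,2]$. The routine $\mathrm{Prune}_q(X,\delta)$ gives every point of $X$ a score of $0$. While at least $q$ points remain, it does the following:

1. Query the first $q$ remaining points, and add $1$ to the score of the answer.
2. Subtract $c=(p+1/q)/2$ from each of the $q$ scores.
3. Discard every point whose score is below $-\theta$, where $\theta=\frac{1+\rho}{\rho}\log\frac1\delta$.

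**Lemma 1.** *$\mathrm{Prune}_q(X,\delta)$ makes $O(|X|\rho^{-2}\log(2/\delta))$ queries and leaves between $1$ and $q-1$ points. The leader of $X$ survives with probability at least $1-\delta$.*

*Proof.* The sum of all scores, including those of discarded points, falls by $qc-1=\rho/2$ per query. No score goes below $-\theta-1$, so there are at most $2|X|(\theta+1)/\rho$ queries. The latest answer is never discarded.

The leader's score has increments $\xi-c$, where $\xi\in\{0,1\}$ has conditional mean at least $p$. For $\lambda=\rho/(1+\rho)=2(p-c)/p$,

$$\mathbf E\big[e^{-\lambda(\xi-c)}\mid\text{past}\big]\le\exp\big(\lambda c-p(\lambda-\lambda^2/2)\big)=1.$$

By Ville's inequality, this score ever falls below $-\theta$ with probability at most $e^{-\lambda\theta}=\delta$. ∎

## 3 Smooth Convex Optimization with Minority Feedback

In this section $\mathcal D=\mathbb R^d$, the function $f$ is $\alpha$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\alpha$. The upper bounds assume only (1).

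### 3.1 Proposed Algorithm: List-Descent

The algorithm keeps a short list and lets every point propose children. Only the leader needs to make progress, and pruning retains the leader without identifying it. To avoid a union bound over all steps, we arrange the prunings in a binary tree and raise the confidence with the height, as in the noisy tournaments of Feige et al. (1994).

Set

$$s=\min\{m,\lceil2/p\rceil\},\qquad b=\lceil pm\rceil,\qquad \ell=\min\{d,\lfloor\log_2b\rfloor\}.$$

The *children* of $x$ are the $2^\ell$ points $x+\eta\sum_{i\le\ell}\pm u_i$, where $u_1,\dots,u_\ell$ is a fresh, uniformly random orthonormal system. This is an orthogonal version of the hypercube query of Saha et al. (2023).

> **Algorithm 1: List-Descent**
>
> **Input:** a list $B$ with $|B|<s$ and $\mathrm{gap}(B)\le\Delta_0$, and a target $\epsilon<\Delta_0$.
>
> Let $k_\epsilon=\lceil\log_2(\Delta_0/\epsilon)\rceil$ and $r=\lceil800\log(2k_\epsilon/\delta)\rceil$. Let $J\ge0$ be the least integer with $r2^J\ge640\kappa d/\ell$.
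>
> **For** $k=1,\dots,k_\epsilon$:
> 1. Set $\Delta=2^{-k}\Delta_0$ and $\eta=\sqrt{2\alpha\Delta}/(4\beta\sqrt d)$.
> 2. Repeat $r$ times: $B\leftarrow\mathrm{Prune}_s\big(B\cup\mathrm{Grow}_J(B),\ \delta/(2k_\epsilon r)\big)$.
>
> **Return** $B$.
>
> $\mathrm{Grow}_0(B)$: Let $X$ consist of $B$ and its children. Split $X$ into at most $9$ menus and query each $\lceil6/p\rceil$ times. Return $\mathrm{Prune}_s(\text{set of answers},1/200)$.
>
> $\mathrm{Grow}_j(B)$, for $j\ge1$: Let $B'=\mathrm{Grow}_{j-1}(B)$ and $B''=\mathrm{Grow}_{j-1}(B')$. Return $\mathrm{Prune}_s(B\cup B'\cup B'',2^{-j}/100)$.

Nine menus suffice because $|X|\le s(b+1)\le(3/p)(3pm)$.

**Theorem 2 (Convergence of List-Descent).** *Let $p>1/m$. With probability at least $1-\delta$, Algorithm 1 returns fewer than $3/p$ points, one of which is $\epsilon$-optimal. Its query complexity is*

$$O\Big(\frac{k_\epsilon}{\mathsf C}\Big[\kappa(d+\log m)+\log m\cdot\log^2\frac{2k_\epsilon}{\delta}\Big]\Big).$$

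*This is $O(\kappa dk_\epsilon/\mathsf C)$ when $d\ge\log m\cdot\log^2(2k_\epsilon/\delta)$.*

*Proof Sketch.* A call to $\mathrm{Grow}_0$ costs $O(\log b/\mathsf C)$ queries. With constant probability, it reduces the gap by an $\Omega(\ell/(\kappa d))$ fraction. The tree preserves a constant share of this progress at constant overhead. See Appendix A.1.

**Remark 1 (Optimal list size).** One further call to $\mathrm{Prune}_{L+1}$ shortens the list to $L$ points. Its additive cost, $O(L\gamma^{-2}\log(2/\delta))$, does not depend on $d$ or $\epsilon$.

### 3.2 Improved Convergence Rates with Acceleration

Momentum does not combine directly with pruning, since the best point on the list may carry a corrupted momentum vector. We instead keep every candidate gradient and minimize over the span of all of them. False gradients then only enlarge a small subspace. The analysis uses the subspace argument of Nemirovsky and Yudin (1983), a version of which also underlies the method of Richtárik and Mahran (2026).

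**Theorem 3 (Accelerated rate).** *If $p>1/m$ and $d\ge\kappa(L\sqrt\kappa+\log m)$, the guarantee of Theorem 2 can be achieved with $\widetilde O(Ld\sqrt\kappa\,k_\epsilon/\mathsf C)$ queries. The hidden factor is polylogarithmic in $d$ and $k_\epsilon/\delta$.*

The algorithm and its proof are in Appendix A.2.

### 3.3 Lower Bounds

**Theorem 4 (Threshold, rate and list size).** *Consider the functions $f_c(x)=\frac12\|x-c\|^2$ with $\|c\|\le1$, stationary oracles, and $\epsilon<1/9$. Suppose an algorithm makes $T$ queries and outputs $\Lambda$ points.*

*(a) If it succeeds with probability at least $1/2$ on every instance, then*

$$T\,\mathsf C\ \ge\ \frac d4\log\frac1{9\epsilon}-\frac12\log(4\Lambda).$$

*In particular, if $p\le1/m$, then $\Lambda\ge\frac14(9\epsilon)^{-d/2}$ regardless of $T$.*

*(b) If $(9\epsilon)^{-d/2}\ge L$, then on some instance it succeeds with probability at most $\Lambda/L$.*

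*Proof.* A maximal $3\sqrt\epsilon$-separated subset of the unit ball has $M\ge(9\epsilon)^{-d/2}$ points. No point is $\epsilon$-optimal for two of these centers.

(a) Draw $c$ uniformly from this set. The oracle returns the first position holding the leader with probability $\max\{p,1/m\}$, and otherwise a uniformly random other position. Let $P$ be the joint law of $c$, the learner's coins and the answers. Let $Q$ be the corresponding law with uniformly random answers.

The chain rule gives $\mathrm{KL}(P\|Q)=T\mathsf C$, and success has probability at most $\Lambda/M$ under $Q$. Data processing gives $T\mathsf C\ge\frac12\log(M/\Lambda)-\log2$.

(b) Fix $L$ of the centers, and answer each query according to a uniformly random one. Since $1/L\ge p$, this single oracle satisfies (1) for all $L$ functions. Their success probabilities sum to at most $\Lambda$. ∎

## 4 General Convex Optimization with Minority Feedback

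Now let $\mathcal D$ be a convex body, let $f:\mathcal D\to[0,1]$ be continuous and convex, and let the oracle be stationary.

List-Descent fails here, because at a kink the descent directions can have exponentially small measure. Cutting-plane methods get past kinks by accumulating information over many steps, but a single false cut can remove the optimum.

### 4.1 Proposed Algorithm: Eliminate-or-Improve

**Useful Notations.** Write $H_{v,\theta}(z)=v+e^{-\theta}(z-v)$. Fix a simplex $\Sigma\subseteq\mathcal D$ of maximum volume. Every point of $\mathcal D$ has all barycentric coordinates at most $1$ with respect to $\Sigma$, so $\mathrm{vol}\,\Sigma\ge d^{-d}\,\mathrm{vol}\,\mathcal D$. For $x\in\mathcal D$ and a large absolute constant $C_0$, set

$$\lambda=\frac{\epsilon}{8d},\qquad \Sigma_x=(1-\lambda)x+\lambda\Sigma,\qquad n=24L(d+1),$$

$$\tau=\lceil C_0L^2d^5n^5\log(d/\lambda)\rceil,\qquad r=\lceil40L^2\log\tau\rceil.$$

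**Algorithm Description.** The construction has three parts.

**(i) Eliminating from shorter tuples.** Among $L+1$ points, Lemma 1 names one that is not the leader. We build such a routine, $\mathrm{Elim}_k$, for tuples of length $k=L,L-1,\dots,1$. It is allowed to name the leader only if it also visits a substantially better point. For $k=1$ it has to name the leader, so it must find such a point. Ruling out one possibility at a time is reminiscent of membership-comparable sets (Ogihara, 1995).

**(ii) Colored membership tests.** Given a tuple $A=(a_1,\dots,a_k)$, we test a point $z$ by calling $\mathrm{Elim}_{k+1}(A,z)$. If $z$ is eliminated, we reject it. If $a_j$ is eliminated, we accept $z$ with *color* $j$. Let $K$ be the sublevel set of the leader of $A$. Correct tests accept almost every point of $K$, and give the leader's color only to points of $K$. They may also accept an arbitrary set outside $K$.

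**(iii) A walk that need not mix.** We run the ensemble stretch move of Goodman and Weare (2010) on the accepted set. This set may be far from convex. Nevertheless, we show that either the walkers get deep inside $K$, or almost all of them are outside $K$. The first outcome gives a better point. In the second, the most common color is not the leader's, so it can be eliminated.

> **Algorithm 2: Eliminate-or-Improve**
>
> Start with $B=\{x_0\}$ for any $x_0\in\mathcal D$. Repeat $M=\lceil8d\log(1/\epsilon)\rceil$ times:
> 1. For each $x\in B$ and each vertex $a$ of $\Sigma_x$, run $\mathrm{Elim}_1((a))$ independently $\lceil\log_2(2M/\delta)\rceil$ times.
> 2. Let $X$ contain $B$ and all tuple entries and walker positions from these runs. Set $B\leftarrow\mathrm{Prune}_{L+1}(X,\delta/(2M))$.
>
> **Return** $B$.
>
> $\mathrm{Elim}_{L+1}(A)$: Run $\mathrm{Prune}_{L+1}(A,e^{-r/(8L)})$ and return the least index of a discarded point.
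>
> $\mathrm{Elim}_k(A)$, for $k\le L$: Run $\mathrm{Walk}(A)$ independently $r$ times and return a most frequent color.
>
> $\mathrm{Walk}(A)$: Draw $z_1,\dots,z_n$ independently and uniformly from $\Sigma_x$, all with color $1$. Take a number of steps drawn uniformly from $\{0,\dots,\tau-1\}$, and return the color of $z_1$. Each step is idle with probability $1/2$. Otherwise:
> 1. Draw a uniform ordered pair $i\ne l$ and $\theta\sim\mathrm{Unif}[-1/d,1/d]$.
> 2. With probability $\min\{1,e^{-d\theta}\}$, run $\mathrm{Test}(z')$ on $z'=H_{z_l,\theta}(z_i)$.
> 3. If $z'$ is accepted, move walker $i$ to $z'$ and give it the returned color.
>
> $\mathrm{Test}(z)$: If $z\in\Sigma_x$, accept with color $1$. Otherwise, reject if $z\notin\mathcal D$ or $z\in A$. In the remaining case, let $j=\mathrm{Elim}_{k+1}(A,z)$. Reject if $j=k+1$, and accept with color $j$ if $j\le k$.

**Theorem 5 (Convergence for arbitrary convex functions).** *Let $p>1/m$ and $\epsilon\le1/2$, and let the oracle be stationary. With probability at least $1-\delta$, Algorithm 2 returns at most $L=\lfloor1/p\rfloor$ points, one of which is $\epsilon$-optimal. Its query complexity is*

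$$\gamma^{-2}\,\big(dL\log(2/\epsilon)\big)^{O(L)}\log^2(2/\delta).$$

*Proof Sketch.* The relative entropy of the walk starts polynomially small and only decreases. Its time-averaged law is therefore nearly invariant under single moves. This is the local stationarity principle of Liu et al. (2024).

Inside $K$, contractions toward other walkers can be combined into a contraction toward $x^*$. That contraction either moves a walker deep into $K$ or makes it an outlier among the walkers in $K$. At most $d+1$ walkers are outliers, which gives the dichotomy in (iii). The complete proof is in Appendix B.

**Remark 2.** For $p=1/2$ and $m=3$, Theorem 5 returns two points after $\mathrm{poly}(d,\log(1/\epsilon))$ queries. For $p=1/2$ and $m=2$, Theorem 4 shows that the list must be exponentially long, however many queries are made.

## 5 Perspective

Larger menus change how much noise can be tolerated, as well as the rate of convergence. The barrier $\nu<1/2$ applies when a single output is required. With a list, the barrier is $\nu<1-1/m$.

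Three questions remain open. The exponent in Theorem 5 grows linearly with $1/p$, and we do not know whether a fully polynomial bound exists. That theorem also uses stationarity to make the walk reversible, so adaptive errors on nonsmooth functions are not covered. Finally, we do not know whether the factor $L$ and the dimension condition in Theorem 3 are needed.

---

# Supplementary: Multiway Preferences Beyond the Majority Barrier

## A Appendix for Section 3

### A.1 Proof of Theorem 2

Fix a phase, with its value of $\Delta$, and put $\zeta=\ell\Delta/(16\kappa d)$.

**Lemma 6.** *If $\mathrm{gap}(x)>\Delta$, then with probability at least $1/12$ some child of $x$ has value at most $f(x)-\zeta$.*

*Proof.* Let $g=\nabla f(x)$. Strong convexity gives $\|g\|\ge G:=\sqrt{2\alpha\Delta}$. Put $Y_i=|g\cdot u_i|/\|g\|$ and $Z=\sum_iY_i$.

We have $\mathbf EY_i^2=1/d$ and $\mathbf EY_i^4\le3/d^2$, so Hölder's inequality gives $\mathbf EY_i\ge1/\sqrt{3d}$. Also $\mathbf EZ^2\le\ell^2/d$. By the Paley–Zygmund inequality, $Z\ge\ell/(4\sqrt d)$ with probability at least $1/12$. In that event, smoothness shows that the best child improves on $x$ by at least

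$$\eta GZ-\frac{\beta\eta^2\ell}2\ \ge\ \frac{\ell G^2}{32\beta d}=\zeta.\qquad∎$$

**Progress of Grow.** A call to $\mathrm{Grow}_j$ is *safe* if its output contains the leader of $X$ (for $j=0$) or of $B\cup B'\cup B''$ (for $j\ge1$). It is unsafe with probability at most $\delta_j=2^{-j}/100$. For $j=0$, this uses $e^{-6}\le1/200$. A safe call does not increase the gap.

Define the *gain* of a call by

$$\Gamma=\begin{cases}0&\text{if it is unsafe},\\ 2^j&\text{if it is safe and }\mathrm{gap}(\text{output})\le\Delta,\\ \min\big\{2^j,\ (\mathrm{gap}(\text{input})-\mathrm{gap}(\text{output}))/\zeta\big\}&\text{otherwise}.\end{cases}$$

Let $\bar\Gamma_j$ be the infimum of $\mathbf E\Gamma/2^j$ over all histories and all inputs with gap at most $2\Delta$. Lemma 6 gives $\bar\Gamma_0\ge1/12-\delta_0$.

For $j\ge1$, let $\Gamma'$ and $\Gamma''$ be the gains of the two subcalls. If the call is safe, then

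$$\Gamma\ge\Gamma'+\mathbf 1[\text{first subcall is safe}]\,\Gamma''.$$

Indeed, this is immediate if the output has gap at most $\Delta$. Otherwise neither subcall reached gap $\Delta$, and their decreases add. A safe first subcall also passes on an input with gap at most $2\Delta$. Hence

$$\bar\Gamma_j\ge\bar\Gamma_{j-1}-\delta_{j-1}/2-\delta_j,\qquad\text{so}\qquad\bar\Gamma_j\ge\frac1{12}-\frac3{100}\ge\frac1{20}.$$

**Progress of a phase.** Suppose the phase starts with gap at most $2\Delta$. Except with probability $\delta/(2k_\epsilon)$, all $r$ outer prunings keep their leaders. If one fails, assign gain $2^J$ to all later calls, for the analysis only. Each of the $r$ gains then has conditional mean at least $2^J/20$. By the Azuma–Hoeffding inequality, except with probability $e^{-r/800}\le\delta/(2k_\epsilon)$, they sum to at least $r2^J/40\ge\Delta/\zeta$.

Suppose neither exception occurs and the final gap exceeds $\Delta$. Then each call lowered the gap by at least $\zeta$ times its gain, for a total of at least $\Delta$. This is a contradiction. A union bound over the phases proves correctness.

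**Query complexity.** Let $U=s/(sp-1)^2$. We claim that $U\le3\log b/\mathsf C$.

- If $pm\ge2$, then $U\le s\le3/p$ and $\mathsf C\le p\log b$.
- If $pm<2$, then $s=m$ and $b=2$. Bounding KL divergence by $\chi^2$ divergence gives $\mathsf C\le(pm-1)^2/(m-1)\le2/U$.

By Lemma 1, the cost $c_j$ of $\mathrm{Grow}_j$ satisfies $c_0=O(U)$ and $c_j=2c_{j-1}+O(jU)$. Thus $c_j=O(2^jU)$, and a phase costs

$$O\big(U\,[\kappa d/\ell+\log^2(2k_\epsilon/\delta)]\big).$$

The theorem follows from $b\le m$ and $(d\log b)/\ell=O(d+\log m)$. ∎

**Remark 3.** The proof uses only two properties of $f$: the inequality $\|\nabla f\|^2\ge2\alpha\,\mathrm{gap}$ on $\{\mathrm{gap}\le\Delta_0\}$, and $\beta$-smoothness within distance $\sqrt{\Delta_0/\alpha}$ of that set. The query bound holds for every function.

### A.2 Proof of Theorem 3

We first reduce gradient estimation to a well-conditioned problem on a small paraboloid.

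**Lemma 7.** *Let $d\ge2$. Given $x$, $G>0$ and $\theta,\delta'\in(0,1)$, one can compute at most $2s$ vectors using $(d+\log m)\,\mathsf C^{-1}\,\mathrm{polylog}(d/(\theta\delta'))$ queries, with the following guarantee. If $g=\nabla f(x)$ has norm at least $G/2$, then with probability at least $1-2\delta'$, a multiple of one of these vectors is within $\theta\|g\|/2$ of $g$.*

*Proof.* Let $R=\sqrt d/\delta'$ and draw a uniform unit vector. With probability at least $1-\delta'$, either it or its negative is a vector $v$ with $g\cdot v\ge\|g\|/R$. We run the procedure below for both signs and analyze this one.

For $u\in v^\perp$, define

$$\psi(u)=u+\tfrac12\|u\|^2v,\qquad F(u)=\frac{f(x+\sigma\psi(u))-f(x)}{\sigma\,g\cdot v},\qquad \sigma=\frac{c\,\theta G}{\beta R^4},$$

where $c$ is a small absolute constant. Since $\psi$ is injective, the oracle for $f$ provides an oracle satisfying (1) for $F$.

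Write $g=(g\cdot v)(v-u^*)$ with $u^*\in v^\perp$, so that $\|u^*\|\le R$. Then

$$\nabla F(u)=u-u^*+\mathcal R(u),\qquad \mathcal R(u)=\frac{D\psi(u)^\top\big(\nabla f(x+\sigma\psi(u))-g\big)}{g\cdot v}.$$

On the ball $\|u\|\le4R$, we have $\|\psi\|=O(R^2)$ and $\|D\psi\|=O(R)$, and $D\psi$ is $1$-Lipschitz. Both the norm and the Lipschitz constant of $\mathcal R$ are therefore $O(\beta\sigma R^4/G)$, which is at most $\theta/4$. Hence $F$ is $\frac12$-strongly convex and $2$-smooth on this ball. The contraction $u\mapsto u^*-\mathcal R(u)$ has a fixed point $\bar u$, which minimizes $F$ on the ball and satisfies $\|\bar u-u^*\|\le\theta/4$.

Convexity of $f$ gives $F(u)\ge\frac12\|u-u^*\|^2-\frac12R^2$ everywhere, and $F(0)=0$. It follows that $\bar u$ is the global minimizer, that $F(0)-F(\bar u)\le R^2/2$, and that $\{F\le F(\bar u)+R^2/2\}$ lies in the ball of radius $3R$.

By Remark 3, Theorem 2 applies to $F$, started from $\{0\}$ with $\Delta_0=R^2/2$. Run Algorithm 1 with accuracy $\theta^2/64$ and failure probability $\delta'$. On success, some listed $u$ satisfies $\|u-\bar u\|\le\theta/4$, so $\|g-(g\cdot v)(v-u)\|\le\theta\|g\|/2$. Return $v-u$ for every listed $u$. ∎

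*Proof of Theorem 3.* It suffices to turn a list $B$ with gap at most $2\Delta$ into one with gap at most $\Delta$. Put $N=\lceil17\sqrt\kappa\rceil$, $\theta=1/N$ and $G=\sqrt{\alpha\Delta}$. Let $V_0$ be the affine hull of $B$. For $t=0,\dots,N$:

1. Run Algorithm 1 inside $V_t$, starting from $B$, to accuracy $\Delta\theta^2/(100\kappa^2)$. Call the output $B_t$.
2. Apply Lemma 7 at every point of $B_t$. Add all returned directions to $V_t$ to obtain $V_{t+1}$.

Output $B_N$. Give each subroutine failure probability $O(\delta/(k_\epsilon Ns))$, and assume that all of them succeed.

Let $y_t$ minimize $f$ on $V_t$, and let $g_t=\nabla f(y_t)$, which is orthogonal to the directions of $V_t$. It is enough to show that $\mathrm{gap}(y_N)\le\Delta/2$. Suppose not. Then $\mathrm{gap}(y_t)>\Delta/2$ and $\|g_t\|\ge G$ for all $t$.

By strong convexity and smoothness, the gradient at the leader of $B_t$ is within $\theta G/4$ of $g_t$. By Lemma 7, some direction of $V_{t+1}$ is therefore within $\theta\|g_t\|$ of $g_t$. This has two consequences.

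First, a gradient step within $V_{t+1}$ gives $f(y_{t+1})\le f(y_t)-\|g_t\|^2/(4\beta)$. Thus $\sum_{t<N}\|g_t\|^2\le8\beta\Delta$.

Second, the unit vectors $g_t/\|g_t\|$, for $t<N$, have pairwise inner products at most $\theta$ in absolute value. Their Gram matrix therefore has norm at most $2$. Since $\Delta/2<g_t\cdot(y_t-x^*)=g_t\cdot(y_0-x^*)$,

$$\sum_{t<N}\frac{\Delta^2}{4\|g_t\|^2}\le2\|y_0-x^*\|^2\le\frac{8\Delta}\alpha.$$

By Cauchy–Schwarz, $N^2\le8\beta\Delta\cdot32/(\alpha\Delta)=256\kappa$, a contradiction.

Finally, $s=O(L)$, so $\dim V_t=O(L^2\sqrt\kappa)$. One iteration costs

$$\widetilde O\Big(\frac{\kappa(L^2\sqrt\kappa+\log m)+L(d+\log m)}{\mathsf C}\Big)=\widetilde O\Big(\frac{Ld}{\mathsf C}\Big),$$

and there are $(N+1)k_\epsilon$ iterations in total. ∎

## B Appendix for Section 4

### B.1 Key Lemmas to Prove Theorem 5

Let $K$ be a convex body containing $x^*$, and put $K^-=H_{x^*,1/(4d)}(K)$. A *contraction of size $\theta\ge0$* is a map $H_{v,\theta}$ with center $v\in K$. It maps $K$ into itself and has Jacobian $e^{-d\theta}$. For an integrable $h\ge0$ on $K$, define

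$$D(H)=\int_K|h(z)-h(Hz)|\,dz,\qquad \omega(v)=d\int_0^{1/d}D(H_{v,\theta})\,d\theta.$$

**Lemma 8.** *Let $v_0,\dots,v_d\in K$ span a nondegenerate simplex $S$. Let $R$ be the set of points whose barycentric coordinates with respect to $S$ all lie in $[-1,1]$. With $\bar\omega=\sum_l\omega(v_l)$,*

$$\int_{K\cap R}h\ \le\ 2\int_{K^-\cup(K\setminus R)}h\ +\ 7400\,d^2\,\bar\omega.$$

*Proof.* A composition of two contractions is a contraction. The sizes add, and the new center lies on the segment between the two centers. If $H$ has size at most $1/d$, a change of variables gives

$$|D(H'\circ H)-D(H)|\le\int_K|h(Hz)-h(H'Hz)|\,dz\le e\,D(H'). \tag{2}$$

*Centers at vertices.* Let $\theta,\theta'\le1/(2d)$. By (2), $D(H_{v_l,\theta})\le D(H_{v_l,\theta+\theta'})+eD(H_{v_l,\theta'})$. Averaging over $\theta'\in[0,1/(2d)]$ gives $D(H_{v_l,\theta})\le8\omega(v_l)$.

*Centers in $S$.* As $\theta'$ runs from $0$ to $\theta$, the center of $H_{v',\theta'}\circ H_{v'',\theta-\theta'}$ sweeps the whole segment $[v'',v']$. By induction, every $H_{v,\theta}$ with $v\in S$ is a composition of one contraction at each vertex, with total size $\theta$. Applying (2) repeatedly,

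$$D(H_{v,\theta})\le8e\,\bar\omega\le22\bar\omega\qquad\text{for }v\in S,\ \theta\le1/(2d). \tag{3}$$

*Center $x^*$.* Let $c$ be the centroid of $S$, and let $\mu\in(0,1]$ be maximal with $c+\mu(x^*-c)\in S$. Take $\theta'=1/(4d)$ and $\theta\le\mu\theta'$. The center of $H_{c,\theta'}\circ H_{x^*,\theta}$ is a convex combination of $c$ and $x^*$ in which $x^*$ has weight

$$\frac{e^{-\theta'}(1-e^{-\theta})}{1-e^{-\theta-\theta'}}\le\frac{\theta}{e^{\theta'}-1}\le\mu.$$

This center lies in $S$, so (2) and (3) give $D(H_{x^*,\theta})\le22(1+e)\bar\omega\le82\bar\omega$.

Now let $N=33d^2$, $\Theta=\min\{1,N\mu\}/(4d)$ and $H=H_{x^*,\Theta}$. This map is a composition of $N$ contractions of the type just considered. Hence $D(H)\le82eN\bar\omega\le7400d^2\bar\omega$.

*The image of $K\cap R$.* If $N\mu\ge1$, then $H(K)=K^-$. Otherwise $\mu<1$, so some barycentric coordinate $\varphi$ vanishes at $c+\mu(x^*-c)$. Thus $\varphi(x^*)=(1-1/\mu)/(d+1)$. Put $\sigma=1-e^{-\Theta}\ge N\mu/(8d)$. For $z\in R$,

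$$\varphi(Hz)=(1-\sigma)\varphi(z)+\sigma\varphi(x^*)\le1-\frac{N}{8d(d+1)}<-1,$$

so $Hz\notin R$. In both cases, $H(K\cap R)\subseteq K^-\cup(K\setminus R)$. The lemma follows from

$$\int_{K\cap R}h\le D(H)+e^{d\Theta}\int_{H(K\cap R)}h.\qquad∎$$

**Lemma 9.** *Let $w:\mathbb R^d\to[0,1]$ be measurable. Suppose that $w=0$ outside $\mathcal D$, that $w=1$ on $\Sigma_x$, and that $w=1$ almost everywhere on $K$. Run Walk with a test that accepts $z$ independently with probability $w(z)$. Then the final position of walker $1$ satisfies*

$$\Pr[z_1\in K]\le2\Pr[z_1\in K^-]+\frac1{4L}.$$

*Proof.* Normalize volume so that $\mathrm{vol}\,\mathcal D=1$. Let $\pi(d\mathbf z)=\prod_iw(z_i)\,dz_i$, a measure of mass at most $1$. Let $P$ be the kernel of a non-idle step, acting on positions.

*Reversibility.* For fixed $z_l$, the involution $(z,\theta)\mapsto(z',-\theta)$ with $z'=H_{z_l,\theta}(z)$ has Jacobian $e^{-d\theta}$. It therefore preserves the measure $w(z)w(z')\min\{1,e^{-d\theta}\}\,dz\,d\theta$. So $P$ is reversible with respect to $\pi$, and the densities of the walk with respect to $\pi$ satisfy $h_{t+1}=(h_t+Ph_t)/2$.

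*Local stationarity.* Define

$$\mathrm{Ent}(h)=\int h\log h\,d\pi,\qquad \mathcal E(h)=\iint|h(\mathbf z)-h(\mathbf z')|\,\pi(d\mathbf z)P(\mathbf z,d\mathbf z').$$

Jensen's inequality gives $\mathrm{Ent}(h_t)\ge0$. Also $\mathrm{Ent}(h_0)=n\log(1/\mathrm{vol}\,\Sigma_x)\le W:=nd\log(d/\lambda)$.

For $\phi(u)=u\log u$, Pinsker's inequality on two points reads

$$\frac{\phi(u)+\phi(v)}2-\phi\Big(\frac{u+v}2\Big)\ge\frac{(u-v)^2}{4(u+v)}.$$

Take $u=h_t(\mathbf z)$ and $v=h_t(\mathbf z')$, and integrate against $\pi P$. By Jensen's inequality, the left side is at most $\mathrm{Ent}(h_t)-\mathrm{Ent}(h_{t+1})$. Since $u+v$ integrates to $2$, Cauchy–Schwarz shows that the right side is at least $\mathcal E(h_t)^2/8$. The final density $\bar h=\frac1\tau\sum_{t<\tau}h_t$ therefore satisfies

$$\mathcal E(\bar h)\le\sqrt{8W/\tau}. \tag{4}$$

*Outliers.* For each $i$, take a maximum-volume simplex spanned by the other walkers in $K$, breaking ties lexicographically by position. Let $R_i$ be its region from Lemma 8, with $R_i=\emptyset$ if no nondegenerate simplex exists. Call $i$ an *outlier* if $z_i\in K\setminus R_i$.

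Almost surely the walkers are in general position, and then there are at most $d+1$ outliers. This is clear if $K$ contains at most $d+1$ walkers. Otherwise, fix a maximum-volume simplex among all walkers in $K$. If $z_i\in K$ is not one of its vertices, then the simplex defining $R_i$ also has maximum volume. Replacing one of its vertices by $z_i$ cannot increase that volume, so $z_i\in R_i$.

The walkers are exchangeable, so walker $1$ is an outlier with probability at most $(d+1)/n$.

*Conclusion.* Fix $z_2,\dots,z_n$, and define $\omega$ using $h=\bar h(\cdot,z_2,\dots,z_n)$. In $\mathcal E(\bar h)$, keep only the moves of walker $1$ with $z_1,z_l\in K$ and $\theta\ge0$. Such a proposal is tested with probability at least $1/e$, and is then almost surely accepted. Hence

$$\int\sum_{l\ge2:\ z_l\in K}\omega(z_l)\ \prod_{i\ge2}w(z_i)\,dz_i\ \le\ 2en^2\,\mathcal E(\bar h).$$

Apply Lemma 8 whenever $R_1\neq\emptyset$, integrate over $z_2,\dots,z_n$, and add the probability that walker $1$ is an outlier. By (4),

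$$\Pr[z_1\in K]\le2\Pr[z_1\in K^-]+\frac{3(d+1)}n+14800\,e\,d^2n^2\sqrt{8W/\tau}.$$

By the choice of $n$ and $\tau$, each of the last two terms is at most $1/(8L)$. ∎

### B.2 Proof of Theorem 5

Fix $x\in\mathcal D$, and let $a$ be a vertex of $\Sigma_x$ with the largest value of $f$. By convexity, $f\le f(a)$ on $\Sigma_x$.

Call a point *good* if its gap is at most $e^{-1/(4d)}\mathrm{gap}(a)$. A call $\mathrm{Elim}_k(A)$ *fails* if it returns the index of the leader of $A$, and no tuple entry or walker position in the call or its subcalls is good. Let $\delta_k$ be the supremum of the failure probability over $k$-tuples $A$ of distinct points with $a_1=a$.

**Lemma 10.** *We have $\delta_{L+1}\le e^{-r/(8L)}$, and $\delta_k\le e^{-r/(8L)}+r\tau\,\delta_{k+1}$ for $k\le L$.*

*Proof.* The first claim is Lemma 1. For the second, let $a_{j^*}$ be the leader of $A$. We may assume that it is not good, so $f(a_{j^*})>f(x^*)$. Then $K=\{z\in\mathcal D:f(z)\le f(a_{j^*})\}$ is a convex body. The level set $\{f=f(a_{j^*})\}$ has measure zero, since each ray from $x^*$ meets it at most once. By convexity, every point of $K^-$ is good.

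Consider an *idealized* call. Whenever a subcall $\mathrm{Elim}_{k+1}(A,z)$ returns the index of its leader, replace the result by the least other index. The oracle is stationary and subcalls use fresh randomness. So the idealized test accepts $z$ with a probability $w(z)$ that does not depend on the history, and the $r$ walks are independent. Moreover:

- A point with $f(z)<f(a_{j^*})$ is the leader of $(A,z)$, so it is always accepted. Thus $w$ satisfies the hypotheses of Lemma 9.
- A walker with color $j^*$ lies in $K$. If the color came from $\Sigma_x$, then $j^*=1$ and $\Sigma_x\subseteq K$. Otherwise $a_{j^*}$ was not the leader of $(A,z)$, so $z$ was.

There are now two cases. If $\Pr[z_1\in K^-]\ge1/(8L)$, then the probability that no walk ends with $z_1$ at a good point is at most $e^{-r/(8L)}$.

Otherwise, Lemma 9 shows that each walk returns $j^*$ with probability at most $1/(2L)$. A most frequent color appears at least $r/L$ times. By the Chernoff bound, $j^*$ does so with probability at most $e^{-r/(6L)}$.

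In either case, the idealized call fails with probability at most $e^{-r/(8L)}$. The real and idealized calls agree until some subcall returns its leader. So if the real call fails, either the idealized call fails or one of at most $r\tau$ real subcalls fails. A union bound completes the proof. ∎

*Proof of Theorem 5.* Since $r\le\tau^2$, $2(L+1)\le\tau$ and $r/(8L)\ge5L\log\tau$, Lemma 10 gives

$$\delta_1\le(L+1)(r\tau)^Le^{-r/(8L)}\le\tfrac12.$$

The call $\mathrm{Elim}_1((a))$ always returns the index of its leader. It therefore visits a good point with probability at least $1/2$.

Let $x$ be the leader of the current list $B$, and suppose that $\mathrm{gap}(x)>\epsilon$. Since $f$ takes values in $[0,1]$,

$$\mathrm{gap}(a)\le\mathrm{gap}(x)+\lambda\le e^{1/(8d)}\,\mathrm{gap}(x).$$

So every good point has gap at most $e^{-1/(8d)}\mathrm{gap}(x)$. The algorithm tries every vertex of $\Sigma_x$, including $a$. Its repetitions find a good point except with probability $\delta/(2M)$, and the pruning keeps the leader except with probability $\delta/(2M)$.

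Thus, with probability at least $1-\delta$, the gap never increases, and it shrinks by a factor $e^{-1/(8d)}$ in every round in which it exceeds $\epsilon$. It starts at most $1$, so after $M$ rounds it is at most $\epsilon$. The final pruning leaves at most $L$ points.

A call to $\mathrm{Elim}_1$ makes at most $(r\tau)^L$ calls to $\mathrm{Elim}_{L+1}$, each costing $O(r\gamma^{-2})$ queries. It contributes $O((r\tau)^L)$ points to $X$. There are $O(MLd\log(2M/\delta))$ such calls, and the outer prunings cost $O(\gamma^{-2}\log(2M/\delta))$ queries per point. Since $M$, $r$ and $\tau$ are polynomial in $d$, $L$ and $\log(2/\epsilon)$, the stated bound follows. ∎
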